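# The Price of Restoring Non-Negativity in Lazy Streett Supermartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy lexicographic Streett supermartingales certify almost-sure ω-regular properties while letting their components become negative. We ask what it costs to convert such a certificate into a strongly non-negative one, and determine the worst-case cost exactly. We consider certificates whose ranking steps decrease by one, over programs whose random and nondeterministic steps are separate and whose sampling distributions have all moments finite. A polynomial lazy certificate of dimension $k$ then converts, by an explicit formula, into a strongly non-negative one of dimension $2k+1$. For every such distribution with infinite support, we give a program with unbounded nondeterminism on which $2k+1$ is optimal among all measurable certificates. This program has no strongly non-negative piecewise rational certificate of any dimension. The optimal dimension falls to $k+1$ if the lazy certificate is linear, if sampling has finite support, or if the target may use antitone ranking or ghost variables. The conversion uses only a kurtosis bound on one-step increments, and in that generality $2k+1$ is optimal already for countable Markov chains.

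## 1 Introduction

**Background: two kinds of lexicographic certificates.** A lexicographic supermartingale is a tuple of functions on program states. At a step that must make progress, one component decreases in expectation and the earlier ones do not increase. In the conventional definitions for termination [2] and for Streett conditions [10], all components are non-negative. We call these certificates *strong*. Each component of a strong certificate bounds the expected number of steps that it ranks before an earlier component takes over. The least possible dimension therefore counts how many nested finite-expectation arguments a program requires.

*Lazy* certificates require non-negativity only of the component that is currently ranking. They were introduced for linear templates and termination in [13]. Takisaka, Qing and Zhang [12] extended them to polynomial templates and ω-regular properties, and found that they verify many more benchmarks.

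**Challenge: what does laziness add?** Without randomness, it adds only convenience. Replacing each component $\eta_i$ by $\max\{\eta_i+1,0\}$ gives a strong, piecewise polynomial certificate of the same dimension. With randomness, truncation raises expectations and this argument fails. Consider the loop

$$\textbf{while } x\ge0\textbf{ do } x\leftarrow x(1+y\xi)-1\textbf{ od},\qquad \xi\sim\mathrm{Unif}[-1,1],\tag{1}$$

where $y\in[0,2]$ is an input and each iteration is one transition. The function $x$ is a lazy certificate. Yet the loop has no strong piecewise polynomial certificate of any dimension (Proposition 5.6).

The soundness proof in [12] does pass to a non-negative process. That process satisfies only *antitone* ranking, in which the guaranteed decrease may vanish at large values, and the authors describe this relaxation as crucial to their proof [12, Remark 5.10]. We ask whether a lazy certificate always yields a strong certificate with the usual *unit* decrease, and how many dimensions this takes.

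**Contributions.** Table 1 gives the answer. The upper bounds are explicit formulas in the lazy components. The lower bounds on dimension hold against arbitrary measurable functions, so they are properties of the programs and do not depend on a template.

*Table 1. Worst-case dimension needed to replace a $k$-dimensional lazy certificate with unit ranking, over separated program MDPs whose sampling distributions have all moments finite.*

| Lazy certificate | Strong certificate | Dimension | Theorems |
|---|---|---|---|
| Polynomial | Unit ranking | exactly $2k+1$ | 4.4, 5.3 |
| Linear, or finite-support sampling | Unit ranking | exactly $k+1$ | 4.5, 5.1 |
| Polynomial | Antitone ranking | exactly $k+1$ | 4.5, 5.1 |
| Polynomial | Unit ranking, ghost variables | exactly $k+1$ | 4.5, 5.1 |
| Polynomial | Piecewise rational, either ranking | may not exist | 5.3 |

Thus antitone ranking can be avoided, at a worst-case cost of exactly $k$ further dimensions. Components of unbounded but sublinear growth, such as the fractional powers of [12], cannot be avoided. The lower bounds in the table use unbounded nondeterminism. For the wider class of certificates with bounded kurtosis, we also attain $2k+1$ without nondeterminism (Theorem 5.7).

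Section 2 explains the main ideas and Section 3 fixes definitions. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses related work.

## 2 Summary of Technical Key Points

### 2.1 One Lazy Component Splits into Three

Let a component $\eta\ge0$ have next value $Y$. Truncating at zero raises its expectation by the shortfall $\mathbb EY^-$. We distinguish three kinds of step.

- If $Y<0$ is likely, the indicator of $\eta\ge0$ decreases by a constant.
- If $Y<0$ is unlikely and the Jensen gap $\Delta=\sqrt{\mathbb EY}-\mathbb E\sqrt{Y^+}$ is large, then $\sqrt{\eta^+}$ decreases by a constant.
- Otherwise we use the inequality $\mathbb EY^-\le C\Delta^2$ (Lemma 4.6). Since it is quadratic, a small gap exceeds the shortfall. Hence $\eta^++\sqrt{\eta^+}$ inherits the full decrease of $\eta$.

This gives $3k$ components. A bounded component can be merged into its predecessor, which removes all indicators except the first and leaves $2k+1$.

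### 2.2 The Middle Component Is Necessary

Consider a fair bet, proportional to the current value, with a very small chance of ending below zero. A bounded component cannot rank such bets at large values, because they rarely change it. A component of at least linear growth cannot be a supermartingale along them, because forgiving the debt makes the bet favourable. So after the bounded components there must be a sublinear one. That component cannot rank a plain countdown, which needs one more dimension. The argument repeats for each lazy component.

## 3 Preliminaries

We write $y^\pm=\max\{\pm y,0\}$, and $e_j$ for the $j$-th unit vector. An MDP $(S,A,P,S_I)$ has states, actions, a transition kernel and initial states. We put $\mathbb X_a\eta(s)=\int\eta\,dP(s,a)$, and omit $a$ when it is irrelevant. An *invariant* is a measurable set that contains $S_I$ and is almost surely closed under transitions.

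A *Streett pair* consists of disjoint measurable sets $S_{\mathsf{Fin}},S_{\mathsf{Inf}}$. A run satisfies it if it visits $S_{\mathsf{Fin}}$ finitely often or $S_{\mathsf{Inf}}$ infinitely often. Termination in an absorbing set $T$ is the pair $(S\setminus T,T)$.

**Definition 3.1.** An MDP is *separated* if $S$ splits measurably into *choice states*, where every $P(s,a)$ is Dirac, and *random states*, where $P(s,a)$ does not depend on $a$.

A *program MDP* [12] has $S=L\times\mathbb R^n$ with $L$ finite, and each $P(s,a)$ is Dirac in all coordinates but at most one. That coordinate follows one of finitely many fixed distributions. Those on $\mathbb R$ are its *sampling distributions*.

Markov chains are separated, and so are programs executed one statement at a time. We say that a function *drops by $\delta$* at $s$ if $\mathbb X_a\eta(s)\le\eta(s)-\delta$ for all $a$. It is *unaffected* at $s$ if it drops by $0$.

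**Definition 3.2** (cf. [12, Definitions 6.2 and 6.4]). A *certificate of dimension $k$* consists of measurable functions $\eta_1,\dots,\eta_k:S\to\mathbb R$, an invariant $I$, non-increasing functions $c_i:[0,\infty)\to(0,\infty)$, and a measurable *level map* $\lambda:I\setminus S_{\mathsf{Inf}}\to\{1,\dots,k,\infty\}$ that is finite on $S_{\mathsf{Fin}}$. At each $s\in I\setminus S_{\mathsf{Inf}}$:

- $\eta_i$ is unaffected for $i<\lambda(s)$;
- for $i=\lambda(s)$, we have $\eta_i(s)\ge0$, and $\eta_i$ drops by $c_i(\eta_i(s))$.

We call $\eta_i$ *constrained* at $s$ if $i\le\lambda(s)$. The certificate is *lazy* if every constrained component that is negative at $s$ is almost surely negative after each action. It is *strong* if all components are non-negative on $I$. It has *unit* ranking if all $c_i\equiv1$; the general case is called *antitone*.

**Throughout, lazy certificates have unit ranking**, as in the implementation of [12]. A certificate is *polynomial* (or *linear*) if its components are so at each location. It is *piecewise rational* (or *piecewise polynomial*) if they are so on each of finitely many semialgebraic pieces. This includes ReLU networks.

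On any MDP, a strong certificate implies that the Streett pair holds almost surely under every scheduler [12, Theorem 6.5].

## 4 From Lazy Certificates to Strong Certificates

This section has three steps.

- We isolate the probabilistic hypothesis and state the upper bounds.
- We prove a one-step inequality and a merging lemma.
- We construct the strong certificates.

### 4.1 Bounded Kurtosis and the Upper Bounds

**Definition 4.1.** A random variable $Y$ has *kurtosis at most $K$*, where $K\ge1$, if $\mathbb E(Y-\mathbb EY)^4\le K(\operatorname{Var}Y)^2<\infty$. A certificate has *bounded kurtosis* if one $K$ works for the next value of every constrained component at every random state.

**Proposition 4.2.** On a separated program MDP whose sampling distributions have all moments finite, every polynomial certificate has bounded kurtosis.

*Proof.* Let $d$ bound the degrees. At a non-Dirac step with distribution $p$, the variable $Y-\mathbb EY$ is a polynomial of degree at most $d$ in the sample, or a function on $L$. It therefore lies in one of finitely many finite-dimensional subspaces of the spaces $L^4(p)$. On each of these, the $L^2$ and $L^4$ norms are equivalent. ∎

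**Remark 4.3.** The hypothesis in [12] is *relative well-behavedness*. For a polynomial $g(u,b)$, it requires $\int g^-dp=O\bigl(p(g<0)\int g\,dp\bigr)$, uniformly over parameters $b$ for which $p(g<0)$ is small. Taking $g=b-u^{2n}$ shows that it forces all moments to be finite. The converse fails for the standard normal distribution. For $g=u^4(b-u)$ we have $\int g\,dp=3b$, whereas $\int g^-dp\ge b^4\int(u-b)^+dp\sim b^3p(g<0)$ as $b\to\infty$. So we cover strictly more distributions.

**Theorem 4.4.** Let a separated MDP have a lazy certificate $(\eta_1,\dots,\eta_k)$ with kurtosis bound $K$, and let $C\ge2^{16}K^3$. Put
$$J_i=\mathbf 1[\eta_i\ge0],\qquad R_i=\sqrt{\eta_i^+},\qquad H_i=J_i+R_i+\eta_i^+.$$
Then
$$\bigl(CJ_1,\ \ CR_1,\ \ (C+1)H_1+CJ_2,\ \ CR_2,\ \ (C+1)H_2+CJ_3,\ \dots,\ CR_k,\ \ H_k\bigr)$$
is a strong unit certificate of dimension $2k+1$ for the same Streett pair.

**Theorem 4.5.** Under the hypotheses of Theorem 4.4, each of the following exists in dimension $k+1$:

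1. a strong unit certificate, provided the MDP is a program MDP as in Proposition 4.2, and either $\eta$ is linear or all sampling distributions have finite support;
2. a strong antitone certificate;
3. a strong unit certificate for the MDP extended by $k$ *ghost variables*, which are updated deterministically and do not influence the original state.

### 4.2 A Key Inequality and a Merging Lemma

**Lemma 4.6.** Let $Y$ have mean $m$ and kurtosis at most $K$. Let $C\ge2^{16}K^3$, and suppose $\mathbb P(Y<0)\le1/C$. Then $m\ge0$, and $\Delta=\sqrt m-\mathbb E\sqrt{Y^+}$ satisfies
$$\Delta\ge0,\qquad \mathbb EY^-\le C\Delta^2.$$

*Proof.* Put $Z=Y-m$, $\sigma^2=\mathbb EZ^2$ and $q=\mathbb P(Y<0)$. If $\sigma=0$, then $Y$ is a non-negative constant and the claim is trivial. Assume $\sigma>0$.

Hölder's inequality gives $\sigma^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. Hence $\mathbb EZ^-=\frac12\mathbb E|Z|\ge\sigma/(2\sqrt K)$. By Cauchy–Schwarz,
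$$\mathbb E[Z^-;\,Y\ge0]\ \ge\ \frac{\sigma}{2\sqrt K}-\sigma\sqrt q\ \ge\ \frac{\sigma}{4\sqrt K}.$$
So the event $0\le Y<m$ has positive probability, and $m>0$. On this event, $\sqrt m-\sqrt Y\ge Z^-/(2\sqrt m)$. Expanding the square below and applying Jensen's inequality gives
$$2\sqrt m\,\Delta+\mathbb EY^-=\mathbb E\bigl(\sqrt m-\sqrt{Y^+}\bigr)^2\ge\frac{\sigma^2}{64Km}.$$

On the event $Y<0$ we have $|Z|\ge\max\{m,Y^-\}$. This yields two bounds:
$$\mathbb EY^-\le\frac{\mathbb E[Z^2;\,Y<0]}{m}\le\frac{\sqrt{Kq}\,\sigma^2}{m}\le\frac{\sigma^2}{256Km},
\qquad
\mathbb EY^-\le\frac{\mathbb EZ^4}{m^3}\le\frac{K\sigma^4}{m^3}.$$
The first gives $\Delta\ge\sigma^2/(256Km^{3/2})$. The second then gives $\mathbb EY^-\le K(256K\Delta)^2\le C\Delta^2$. ∎

**Lemma 4.7.** In a strong unit certificate $\zeta$ with $\zeta_{h+1}\le B$, the components $\zeta_h,\zeta_{h+1}$ can be replaced by the single component $(B+1)\zeta_h+\zeta_{h+1}$.

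*Proof.* Merge levels $h$ and $h+1$. At old level $h$ the new component drops by $(B+1)-B=1$. At old level $h+1$ it drops by $1$. At later levels it is unaffected. ∎

### 4.3 Proof of Theorem 4.4

Let $\eta_i$ be constrained at $s$. Write $Y$ for its next value under a given action, and $m=\mathbb EY$. At a random state with $\eta_i(s)\ge0$, call $i$ *risky* if $\mathbb P(Y<0)>1/C$, and *volatile* if it is not risky and $\Delta>1/C$. In all other cases call $i$ *calm*. These conditions are measurable in $s$.

(a) By laziness, $J_i$ almost surely does not increase. If $i$ is risky, $CJ_i$ drops by $1$.

(b) If $i$ is volatile, $CR_i$ drops by $1$, since $\mathbb E\sqrt{Y^+}=\sqrt m-\Delta\le R_i(s)-1/C$.

(c) If $i$ is calm, then $R_i$ and $H_i$ are unaffected, and $H_i$ drops by $1$ when $i=\lambda(s)$. There are three cases.

- If $\eta_i(s)<0$, then $i<\lambda(s)$ and both functions stay at zero.
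- At a choice state with $\eta_i(s)\ge0$, none of $J_i,R_i,\eta_i^+$ increases, since each is monotone in $\eta_i$. If $\eta_i$ drops by $1$, then so does $\eta_i^+$ or $J_i$.
- At a random state with $\eta_i(s)\ge0$, Lemma 4.6 gives $0\le\Delta\le1/C$ and hence $\mathbb EY^-\le\Delta$. So $R_i$ is unaffected. The claims about $H_i$ follow from
$$\mathbb E\bigl[Y^++\sqrt{Y^+}\bigr]=m+\mathbb EY^-+\sqrt m-\Delta\le m+\sqrt m.$$

Now consider $(CJ_1,CR_1,H_1,\dots,CJ_k,CR_k,H_k)$. At $s$, take the first constrained index $i$ that is not calm. Rank $s$ by $CJ_i$ if $i$ is risky, and by $CR_i$ if it is volatile. If all constrained indices are calm, rank $s$ by $H_{\lambda(s)}$, or keep the level $\infty$. By (a)–(c), this is a strong unit certificate. Finally, merge each $CJ_{i+1}$ into $H_i$ by Lemma 4.7. ∎

### 4.4 Proof of Theorem 4.5

We keep the notation of Section 4.3.

**Part 1.** Enlarge $C$ so that $1/C$ is below every positive atom of the finite-support distributions in use, including those on locations. Consider a random state with $\eta_i(s)\ge0$ at which $i$ is constrained and not risky.

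If the step has finite support, then $\mathbb EY^-=0$. Otherwise $\eta$ is linear, so $Y$ is an affine function of the sample with one of finitely many slopes. Since $m\ge0$, we have $\mathbb EY^-\le\mathbb E|Y-m|\le B$ for a constant $B$. In both cases,
$$\mathbb EY^-\le\min\{B,C\Delta^2\}\le\sqrt{BC}\,\Delta.$$
So the argument for (c) applies to $H_i'=J_i+\sqrt{BC}\,R_i+\eta_i^+$ whenever $i$ is not risky. Hence $(CJ_1,H_1',\dots,CJ_k,H_k')$ is a strong unit certificate. Lemma 4.7 reduces its dimension to $k+1$.

**Part 2.** Lemma 4.7 requires unit ranking, so we merge inside the square root instead. For $b\in\{0,1\}$, let
$$\Psi(y,b)=\begin{cases}b&y<0,\\ 1+\sqrt{2y+1+b}&y\ge0.\end{cases}$$
This function is non-decreasing in both arguments, and
$$\Psi(y,b)\le1+\sqrt{(2y+1+b)^+},\qquad \Psi(y,1)-\Psi(y,0)\ge\frac1{2\Psi(y,1)}.\tag{2}$$
If $i$ is constrained and not risky, then
$$\mathbb E\,\Psi(Y,b)\le\Psi(m,b).\tag{3}$$
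Indeed, equality holds at choice states and when $\eta_i(s)<0$. Otherwise $m\ge0$, and we use (2) together with Lemma 4.6 for $2Y+1+b$.

Put $\zeta_0=CJ_1$ and $\zeta_i=\Psi(\eta_i,J_{i+1})$ for $1\le i\le k$, where $J_{k+1}=0$. Give $s$ the level $i-1$ if $i$ is its first risky index, and the level $\lambda(s)$ if there is none. The conditions on $\zeta_0$ follow from (a).

Let $1\le i\le k$ be at most the new level, and put $z=\zeta_i(s)$. Then (3) applies, and there are three cases.

- Suppose $i$ is below the new level. Then $J_{i+1}$ almost surely does not increase, so $\zeta_i$ is unaffected by (3).
- Suppose $i$ is the new level and $i+1$ is risky. Let $E$ be the event that $\eta_{i+1}$ turns negative, and let $W=\Psi(Y,1)$. Then $\mathbb EW\le z$. By (2) and Cauchy–Schwarz, $\zeta_i$ drops by
$$\mathbb E\frac{\mathbf 1_E}{2W}\ge\frac{\mathbb P(E)^2}{2\,\mathbb EW}\ge\frac1{2C^2z}.$$
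- Suppose $i=\lambda(s)$, and put $x=\eta_i(s)\ge0$. The expected next value is at most $\Psi(x-1,1)\le1+\sqrt{2x}$, while $z\ge1+\sqrt{2x+1}$. So $\zeta_i$ drops by $1/(2z)$.

Thus $(\zeta_0,\dots,\zeta_k)$ is a strong certificate with $c_0\equiv1$ and $c_i(z)=c(z):=1/(2C^2(1+z))$ for $i\ge1$.

**Part 3.** Start from Part 2 and add variables $w_1,\dots,w_k>0$, initially $1$. On leaving a state $s$ with $\zeta_i(s)>w_i$, set $w_i\leftarrow2\zeta_i(s)$. Otherwise leave $w_i$ unchanged. Put
$$U_i=2\min\{\zeta_i/w_i,1\},\qquad V_i=\zeta_i/c(w_i).$$

Let $\zeta_i$ be constrained at $s$. If $\zeta_i(s)>w_i$, then $U_i$ goes from $2$ to at most $1$ in expectation. Otherwise $U_i$ and $V_i$ are unaffected, and at level $i$ the function $V_i$ drops by $c(\zeta_i(s))/c(w_i)\ge1$.

Rank by $U_i$ for the first constrained $i\ge1$ with $\zeta_i(s)>w_i$. If there is none, keep the old level, with $V_i$ in place of $\zeta_i$. Then $(\zeta_0,U_1,V_1,\dots,U_k,V_k)$ is a strong unit certificate. Merge each $U_i$ into its predecessor by Lemma 4.7. ∎

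## 5 Optimality of the Translations

We prove the lower bounds in the following order.

- One fair coin forces dimension $k+1$.
- Any sampling distribution with infinite support and finite moments forces $2k+1$.
- Both the failure of piecewise polynomial certificates and the bound $2k+1$ also occur for Markov chains with bounded-kurtosis certificates.

The property is always termination. All states are initial, so the invariant is the whole state space.

### 5.1 Greedy MDPs and the Bound $k+1$

Our program MDPs allow every deterministic move that a given lazy certificate permits. Each location has an *index* $j\le k$ and a polynomial *value* $\eta\in\mathbb R^k$. The set $T$ of states with some $\eta_i<0$ is absorbing. From a state $s\notin T$ at a choice location of index $j$, the scheduler may move to any state $s'$ with
$$\eta_i(s')\le\eta_i(s)\quad(i<j),\qquad \eta_j(s')\le\eta_j(s)-1.\tag{4}$$
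Formally $A=S$, and an action violating (4) is treated as the assignment $x_j\leftarrow x_j-1$, which satisfies (4) in our examples.

The MDP $\mathcal V_k$ has variables $x\in\mathbb R^k$ and $y\in\mathbb R$. Its locations are:

- choice locations $\mathsf{pick}_j$ for $j\le k$, of index $j$ and value $x$;
- choice locations $\mathsf{win}$ and $\mathsf{lose}$, of index $1$ and values $x+ye_1$ and $x-ye_1$;
- a random location $\mathsf{toss}$, of index $1$ and value $x+e_1$, which moves to $\mathsf{win}$ or $\mathsf{lose}$ by a fair coin.

With the index as the level, $\eta$ is a linear lazy certificate of dimension $k$.

**Theorem 5.1.** Every strong certificate for $\mathcal V_k$ has dimension at least $k+1$. This holds even if it is antitone and its components and levels depend on the whole history, and hence also with ghost variables.

*Proof.* Suppose $\zeta$ has dimension $k$, padding it if necessary. Put $N_i=\lfloor\zeta_i/c_i(\zeta_i)\rfloor$. The function $z/c_i(z)$ is non-decreasing, and $0\le z'\le z-c_i(z)$ implies $z'/c_i(z')\le z/c_i(z)-1$. So $N\in\mathbb N^k$ decreases lexicographically along every choice move outside $T$.

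Consider a history ending in a choice state of value $v\in\mathbb N^k$, whose index $j$ is the last nonzero coordinate of $v$ (any index if $v=0$). We claim that $N\ge_{\rm lex}v$, by well-founded induction on $v$. This is trivial for $v=0$. Otherwise the scheduler can move to such a state for every $v'$ obtained by decrementing $v_j$ and choosing the later coordinates freely. So $N$ exceeds all these $v'$, and $v$ is the least vector that does.

Now start at $\mathsf{pick}_1$ with $x=2e_1$ and $y=0$, and let $B$ be the initial value of $\zeta_1$. Move to $\mathsf{toss}$ with $x=0$ and $y=n$. After a win we have $\zeta_1\le2B$, by non-negativity, and the value is $ne_1$. Hence $n\le N_1\le2B/c_1(2B)$ for every $n$, a contradiction. ∎

**Remark 5.2.** Remark 5.10 of [12] asks whether a polynomial lazy certificate of dimension one with constant decrease implies positive recurrence. It does not. In $\mathcal V_1$, stake $y=2^{n+1}$ on the $n$-th toss, and after each win count down in unit steps before tossing again. This scheduler can be written into a linear program without nondeterminism, and its expected termination time is infinite. The mechanism is that of [13, Fig. 4].

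### 5.2 The Bound $2k+1$

Let $p$ have infinite support and all moments finite. Let $\xi\sim p$, with first two moments $\mu_1,\mu_2$. The greedy MDP $\mathcal U_k(p)$ has variables $x\in\mathbb R^k$, $y\in\mathbb R^2$ and $u\in\mathbb R$. Put
$$g(y,u)=y_1(u-\mu_1)+y_2(u^2-\mu_2).$$
For each $j\le k$ there are two locations of index $j$:

- a choice location $\mathsf{pick}_j$, of value $x+g(y,u)e_j$;
- a random location $\mathsf{bet}_j$, of value $x+e_j$, which samples $u\sim p$ and moves to $\mathsf{pick}_j$.

This is a separated program MDP. Since $\mathbb E\,g(y,\xi)=0$, the value $\eta$ is a cubic lazy certificate of dimension $k$.

**Theorem 5.3.** For every such $p$ and every $k\ge1$:

1. every strong unit certificate for $\mathcal U_k(p)$ has dimension at least $2k+1$;
2. $\mathcal U_k(p)$ has no strong piecewise rational certificate, even with antitone ranking.

Fix a strong certificate $(\zeta_1,\dots,\zeta_D)$, possibly antitone, and let $\lambda$ now denote its level map. For $j\le k+1$, put
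$$F_j=\{s\notin T:\eta_1(s)=\dots=\eta_{j-1}(s)=0\}.$$

**Lemma 5.4.** Let $j\le k$ and $0\le r\le D$, and suppose that $\zeta_1,\dots,\zeta_r$ are bounded on $F_j$. Then $r<D$. Moreover, let $a_t$ be the $\mathsf{pick}_j$-state with $x=te_j$, $y=0$, $u=0$, and for $t\ge0$ let
$$\varphi(t)=\sup\{\zeta_{r+1}(s):s\in F_j,\ \eta_j(s)\le t\}.$$
Then:

(i) for all large $t$, we have $\lambda(a_t)>r$ and $\varphi(t-1)\le\zeta_{r+1}(a_t)\le\varphi(t)$;

(ii) $\liminf_{t\to\infty}\varphi(t)/t=0$.

*Proof. Step 1: a bet with small risk.* Put $z_h=\sup_{F_j}\zeta_h$ for $h\le r$. We choose a quadratic $f$ with
$$\mathbb Ef(\xi)=1,\qquad \kappa:=\mathbb Ef(\xi)^->0,\qquad z_h\,p(f\le0)<c_h(z_h)\quad(h\le r).\tag{5}$$
Since the support is infinite, it contains points $u_0$ of arbitrarily small mass. For small $\delta>0$, the polynomial $(u-u_0)^2-\delta^2$ has positive mean. It is negative with positive probability, and non-positive with probability close to $p(\{u_0\})$. Dividing it by its mean gives (5).

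Write $f-1=g(y^*,\cdot)$. Let $b_t$ be the $\mathsf{bet}_j$-state with $x=te_j$, $y=ty^*$, $u=0$. It has value $(t+1)e_j$, and its successor is a $\mathsf{pick}_j$-state of value $tf(\xi)e_j$.

*Step 2: bounded components do not rank at large values.* We prove the following for $h=0,\dots,r$. There is an $M\ge1$ such that the level exceeds $h$ at every $\mathsf{pick}_j$-state of $F_j$ with $\eta_j\ge M$, and at every $b_t$ with $t\ge M$.

The case $h=0$ is trivial. Assume the claim for $h-1$, so that $\zeta_h$ is constrained at these states. Any state $s\in F_j$ of level $h$ satisfies
$$\mathbb X_a\zeta_h(s)\le z_h-c_h(z_h)\quad\text{for all }a.\tag{6}$$
A $\mathsf{pick}_j$-state $s\in F_j$ can move to every state of $F_j$ with $\eta_j\le\eta_j(s)-1$. The supremum of $\zeta_h$ over these states tends to $z_h$ as $\eta_j(s)\to\infty$. Therefore $\zeta_h(s)\to z_h$, and (6) fails once $\eta_j(s)$ is large. Fatou's lemma and (5) now give
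$$\liminf_{t\to\infty}\mathbb X\zeta_h(b_t)\ge z_h\,p(f>0)>z_h-c_h(z_h).$$
So (6) also fails at $b_t$ for large $t$, which completes the induction.

Fix $M$ for $h=r$. Levels are finite outside $T$, so $r<D$. Every $\mathsf{pick}_j$-state $s\in F_j$ with $\eta_j(s)\ge M$ satisfies
$$\zeta_{r+1}(s)\ge\varphi(\eta_j(s)-1).\tag{7}$$
This shows that $\varphi$ is finite and proves (i).

*Step 3: the next component is sublinear.* Suppose (ii) fails. Then, for a sufficiently large $N\ge\max\{M,4/\kappa\}+1$,
$$\beta=\inf_{t>N}\frac{\varphi(t)}{t-N}\in(0,\infty).$$
Let $t+1>N$. The component $\zeta_{r+1}$ is non-negative and is constrained at $b_t$. So (7) gives
$$\varphi(t+1)\ge\mathbb X\zeta_{r+1}(b_t)\ge\beta\,\mathbb E\bigl(tf(\xi)-1-N\bigr)^+\ge\beta(t-1-N+t\kappa).$$
The last step uses $v^+=v+v^-$. Since $t\kappa-2\ge t\kappa/2\ge(t+1-N)\kappa/2$, we obtain
$$\varphi(t+1)\ge\beta(1+\kappa/2)(t+1-N).$$
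Hence $\beta\ge\beta(1+\kappa/2)$, a contradiction. ∎

*Proof of Theorem 5.3.* For Part 1, we show by induction on $j\le k+1$ that $\zeta_1,\dots,\zeta_{2j-1}$ exist and are bounded on $F_j$.

For $j=1$, fix a $\mathsf{pick}_1$-state $s_0$ of value $2e_1$. It can move to a $\mathsf{bet}_1$-state with $x=0$ and $y=(t,0)$, whose successor has value $t(\xi-\mu_1)e_1$. Given $s\in F_1$, the probability that this successor can move to $s$ tends to $\gamma=\mathbb P(\xi>\mu_1)>0$ as $t\to\infty$. Since $\zeta_1$ is constrained everywhere outside $T$, we get $\gamma\,\zeta_1(s)\le\zeta_1(s_0)$.

For the inductive step, apply Lemma 5.4 with $r=2j-1$. If $\lambda(a_t)=2j$ for all large $t$, unit ranking gives $\varphi(t)\ge\varphi(t-1)+1$ for these $t$, contradicting (ii). So some $a_t$ with $t\ge1$ has level at least $2j+1$. This state can move to every state of $F_{j+1}$. Hence $\zeta_1,\dots,\zeta_{2j+1}$ exist and are bounded on $F_{j+1}$ by their values at $a_t$.

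For Part 2, take $j=1$ and the largest $r$ such that $\zeta_1,\dots,\zeta_r$ are bounded on $F_1$. By Lemma 5.4, $\zeta_{r+1}$ exists. It is unbounded on $F_1$, so $\varphi(t)\to\infty$. By (i) and (ii),
$$\zeta_{r+1}(a_t)\to\infty,\qquad \liminf_{t\to\infty}\zeta_{r+1}(a_t)/t=0.$$
A piecewise rational function agrees with one rational function of $t$ far along this ray. No rational function has both properties. ∎

**Remark 5.5.** Separation cannot be dropped from Theorem 4.4. Let each state $x\ge0$ offer both a move to any $x'\le x-1$ and a fair toss to $x-1\pm y$ for any $y$. Then $x$ is a lazy certificate with kurtosis at most $1$ under every action. Suppose all large states have level at least $h$ in a strong certificate. A large stake from one of them, followed by a move down, bounds $\zeta_h$ on $[0,\infty)$. As in Step 2, all large states then have level above $h$. By induction, no strong certificate exists.

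### 5.3 Lower Bounds without Nondeterminism

The lazy certificate $x$ for loop (1) has kurtosis at most $9/5$. So Theorem 4.4 gives a three-dimensional strong certificate involving $\sqrt{x^+}$.

**Proposition 5.6.** The Markov chain (1) on $\mathbb R\times[0,2]$ has no strong piecewise polynomial certificate, even with antitone ranking.

*Proof.* Suppose $\zeta$ is one. Let $B$ bound $|Q(0,y)|$ over all its polynomial pieces $Q$ and all $y\in[0,2]$. Fix $y>1$ so close to $1$ that $B\,\mathbb P(1+y\xi\le0)<\min_hc_h(B)$.

Suppose $(x,y)$ has level at least $h$ for all large $x$. For large $x$, the function $\zeta_h(\cdot,y)$ is a polynomial. If its degree is $n\ge1$, Fatou's lemma gives
$$\liminf_{x\to\infty}\mathbb X\zeta_h/\zeta_h\ge\mathbb E\bigl((1+y\xi)^+\bigr)^n>1,$$
which is impossible. So it is a constant $z\le B$, and
$$\liminf_{x\to\infty}\mathbb X\zeta_h\ge z\,\mathbb P(1+y\xi>0)>z-c_h(z).$$
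Hence the level exceeds $h$ for all large $x$. Induction on $h$ contradicts the finiteness of levels. ∎

**Theorem 5.7.** For every $k\ge1$, some countable Markov chain has a $k$-dimensional lazy certificate of bounded kurtosis, but no strong unit certificate of dimension less than $2k+1$.

*Proof.* We write $\asymp$ for equality up to positive factors independent of $n$.

*Step 1: a weakly biased walk.* For $n\ge1$, put
$$\varepsilon_n=\tfrac12n^{-1/6},\qquad d_0=1,\qquad d_n=d_{n-1}\frac{1+\varepsilon_n}{1-\varepsilon_n},\qquad v_0=0,\qquad v_n=\sum_{i<n}d_i.$$
The ratio $d_i/d_{i-1}$ is at least $1+\varepsilon_n$ for $i\le n$, and is $1+O(\varepsilon_n)$ for $n/2\le i\le n$. Hence $v_n\asymp d_n/\varepsilon_n$, and $v_n$ grows faster than any polynomial.

Consider the walk that moves from $n$ to $n\pm1$ with probability $(1\mp\varepsilon_n)/2$. It preserves $v$ in expectation, and it is the recurrent network walk with edge resistances $d_n$ (see [11, Chapter 2]). For $l,n>a$, the expected number of visits to $n$ before hitting $a$, starting from $l$, is
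$$G_a(l,n)=\Bigl(\frac1{d_{n-1}}+\frac1{d_n}\Bigr)\bigl(v_{\min\{l,n\}}-v_a\bigr).\tag{8}$$

Put $\delta_n=\varepsilon_n^8$. Suppose that each visit to a site $i$ is followed by killing with probability at most $2\delta_i$, independently of the path. The strong Markov property gives $G_a(l,i)G_a(i,n)\le G_a(i,i)G_a(l,n)$. So the expected number of lost visits to $n$ is at most
$$G_a(l,n)\sum_{i>a}2\delta_iG_a(i,i).$$
The summands are $O(i^{-7/6})$, uniformly in $a$. For large $a$, the killed walk therefore makes at least $G_a(l,n)/2$ expected visits to $n$.

*Step 2: the chain.* Put $N_n=\lceil v_n\varepsilon_n^7\rceil$. A *block* has states $(n,i)$ for $n\ge1$ and $0\le i<N_n$, of value $v_n-i\ge0$. It also has a terminal state $(0,0)$ of value $0$, and terminal states $\bot_n$ of value $v_n-N_n/\delta_n$.

For $i<N_n-1$, the state $(n,i)$ moves to $(n,i+1)$. The state $(n,N_n-1)$ moves to $\bot_n$ with probability $\delta_n$, and otherwise to $(n\pm1,0)$ as the walk does. Each step lowers the expected value by exactly $1$.

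Let $\rho$ give mass $2\cdot3^{-i}$ to $3^{6i}$ for $i\ge1$, so that $\rho([n,\infty))\ge\varepsilon_n$. Arrange blocks in a tree of depth $k$, with the root at depth $1$. Every non-terminal state $(n,i)$ at depth less than $k$ has its own child block. With probability $\delta_n/N_n$, it replaces its usual step by a jump to $(l,0)$ in that child, where $l\sim\rho$. The chain never returns from a child.

In a block at depth $j$, let the level be $j$, let $\eta_j$ be the value, and let the later components be $0$. On a jump to a child, $\eta_j$ decreases by $1$ and then stays constant.

Finally, add states $o_1,o_2,\dots$ of level $1$ with $\eta=0$. From $o_i$, move with probability $1/3$ each to $o_{i+1}$, to $(3^{6i},0)$ in the root, or to a terminal state with $\eta_1=-v_{3^{6i}}-3$. Then $\eta$ is a lazy certificate.

At $o_i$ the kurtosis is at most $3$. At $(n,N_n-1)$, the variance of the ranking component is at least a constant times $d_n^2$. Its fourth moment about $v_n$ is at most $d_n^4+2N_n^4/\delta_n^3=O(d_n^4)$, and its central fourth moment is at most $16$ times that. All other constrained next values are deterministic. So the kurtosis is bounded.

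*Step 3: each block costs two dimensions.* Let $\zeta$ be a strong unit certificate. Suppose that, in some block, $\sum_l\rho(l)\zeta_h(l,0)<\infty$ for all $h\le r$. We claim that some state of this block has level at least $r+2$.

Let $h\le r+1$, and assume that only finitely many states of the block have level below $h$. This is trivial for $h=1$. Choose $a$ beyond these states and large enough for Step 1. Let $\nu_n$ count the states $(n,i)$ of level $h$.

After a visit to $(n,0)$, the chain is lost to $\bot_n$ or to a child before the next step of the walk with probability at most $2\delta_n$. It passes through all states $(n,i)$ with probability at least $1/2$. Also, $\zeta_h$ bounds the expected number of level-$h$ steps made while the chain stays in the block above $a$. Therefore
$$\zeta_h(l,0)\ge\tfrac14\sum_{n>a}G_a(l,n)\,\nu_n\qquad(l>a).\tag{9}$$

If $h\le r$, average (9) over $\rho$. By (8), the weight $\sum_{l>a}\rho(l)G_a(l,n)\ge\varepsilon_nG_a(n,n)$ is bounded away from zero for large $n$. So $\sum_n\nu_n<\infty$, and the assumption holds for $h+1$.

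For $h=r+1$, take $l=a+1$. Then $G_a(l,n)N_n\asymp\varepsilon_n^6\asymp1/n$, which is not summable. So (9) forces $\nu_n<N_n$ for some $n>a$. This proves the claim.

The root satisfies the hypothesis with $r=1$, since $\zeta_1(o_1)\ge\sum_i3^{-i}\zeta_1(3^{6i},0)$. If a state has level at least $r+2$, then $\zeta_1,\dots,\zeta_{r+2}$ have finite expected next values there. Its child thus satisfies the hypothesis with $r+2$. At depth $k$ we obtain a state of level at least $2k+1$. ∎

## 6 Related Work

The closest works are [12] and [13], and our upper bounds build on both. Our risky steps are the coin-tossing states of [13]. For linear certificates and well-behaved distributions, the fixability argument there essentially yields a translation of dimension $2k$. From [12] we take the fractional-power transform, the use of norm equivalence, and the view of a lexicographic certificate as a sequence of one-dimensional ones. The inequality $\Delta\ge0$ is an analogue of [12, Lemma 5.9]. The quadratic bound on the shortfall is the additional ingredient that restores unit ranking. To our knowledge, the optimal dimension of such a translation has not been studied.

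Streett supermartingales originate in [1], and antitone ranking is taken from [9]. Kura and Unno [10] compare several kinds of strongly non-negative certificates. Theorem 4.4 places lazy certificates of bounded kurtosis inside their class of lexicographic generalised Streett supermartingales. Minimal dimension within linear templates is studied in [4, 6], whereas our dimension bounds concern all measurable functions. The well-foundedness argument in Theorem 5.1 is the classical one for unbounded nondeterminism [3].

Conditions on moment ratios of martingale increments go back to Gundy [8] and Davis [7]; see also [5]. They force convergence on paths that are bounded on one side, and so anticipate soundness under a kurtosis bound. Those results do not concern ranking functions or their dimension.

## 7 Conclusion

Under the assumptions of Table 1, restoring non-negativity with unit ranking takes a lazy certificate from dimension $k$ to $k+1$ for linear templates and to $2k+1$ for polynomial ones. Both bounds are optimal. Antitone ranking or ghost variables remove exactly this difference, and piecewise rational templates are insufficient in every dimension.

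The chain in Theorem 5.7 is not a program MDP. We leave open whether $2k+1$ is also attained by program MDPs with finite moments and no nondeterminism.
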